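# Online Constrained Meta-Learning with Non-convex Inner Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online constrained meta-learning when the inner problem, a training loss plus a proximal term, is non-convex. The meta-objective is then discontinuous, so regret bounds for Lipschitz non-convex losses do not apply. We assume that each task provides $n$ i.i.d. training examples and $n$ validation examples, that losses are bounded, and that the feasible set does not depend on these examples. No smoothing, margin or uniqueness condition is imposed.

First, we show that a learner that keeps the proximal weight at a fixed value $\lambda\ge 8$ can be forced to suffer regret $T/2$, however large $n$ is. Next, we show that slightly shrinking the weight changes the picture. For 0–1 losses of VC dimension $v\le n$ and parameters in $\mathbb R^d$, we obtain regret
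$$\tilde O(\sqrt{d\tau})+O\Big(\tau\,\frac vn\log\frac{en}{v}\Big)$$
on every interval of length $\tau$. For $d\ge2$, the second term is optimal up to a constant among all learners that output feasible models. For general bounded losses of metric entropy $k$, it becomes $O(\tau(k/n)^{3/4})$, which we do not know to be tight. An oracle-based variant has the same second term, with a first term polynomial in $d$, $n$ and the largest weight.

The main tool is a sharp stability theorem. It also shows that, for 0–1 losses and any distribution, the risks of the best and the worst empirical risk minimizer differ by only $O(\frac vn\log\frac{en}{v})$ in expectation.

## 1 Introduction

In online meta-learning, a learner meets $T$ tasks in sequence and maintains a meta-parameter $\phi_t$ that should make each new task easy. In the constrained setting of Xu and Zhu [2023], the model for task $t$ solves the inner problem
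$$\min_{\theta\in\Theta_t}\ \mathcal L_t^{tr}(\theta)+\frac\lambda2\|\theta-\phi_t\|_2^2, \tag{1}$$
where $\mathcal L_t^{tr}$ is the training loss and $\Theta_t$ encodes the constraints. The learner pays the loss of this model on fresh data. As a function of $\phi_t$, this cost is called the *meta-objective*.

The meta-objective is generally non-convex. For this reason, Xu and Zhu [2023] update $\phi_t$ by follow the perturbed leader (FTPL), which has $O(\sqrt T)$ regret for Lipschitz losses given an offline optimization oracle [Suggala and Netrapalli, 2020]. Xu and Zhang [2024] extend FTPL to **adaptive regret** and **dynamic regret**, and take this problem as their application.

These guarantees need a Lipschitz meta-objective. However, the experiments of Xu and Zhang [2024] train neural networks and avoid obstacles, so (1) is itself non-convex. Its solution can then jump between basins after an arbitrarily small change in $\phi_t$. This raises a basic question: *how well can one compete with the best meta-parameter when the inner problem is non-convex?*

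There is a simple baseline. For 0–1 losses of VC dimension $v$, empirical risk minimization (ERM) ignores $\phi_t$ and has excess risk $O(\sqrt{v/n})$ on each task. This is therefore the most that a good meta-parameter can save, and a useful guarantee must lose much less than $\sqrt{v/n}$ per task.

We prove that the optimal loss per task is, up to a logarithm, the square of this quantity. The argument splits a jump of the meta-objective into two parts. A jump in the *training loss* can be given a favorable sign by shrinking $\lambda$ slightly. A jump in the *generalization gap* is small on average, because of the randomness already present in the training sample. Table 1 lists the resulting bounds.

Table 1: Regret over $T$ tasks with non-convex inner problems. Here $k$ is the metric entropy of the loss class. Precise conditions are given in the theorems.

| Method | Loss | Regret |
|---|---|---|
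| ERM on each task | 0–1 | $O(T\sqrt{v/n})$ |
| Any learner with fixed weight $\lambda\ge8$ (Theorem 4) | 0–1 | $\ge T/2$ |
| Algorithm 1 (Theorem 2) | 0–1 | $\tilde O(\sqrt{dT})+O(T\frac vn\log\frac{en}v)$ |
| Any learner with feasible outputs, $d\ge2$ (Theorem 4) | 0–1 | $\Omega(T\frac vn\log\frac{en}v)$ |
| Algorithm 1 (Theorem 2) | $[0,1]$ | $\tilde O(\sqrt{dT})+O(T(k/n)^{3/4})$ |

The contributions are as follows.

- We prove that, under an arbitrary penalty, all minimizers of the penalized training loss have nearly the same generalization gap. The rate is sharp for 0–1 losses.
- We reduce meta-learning with non-convex inner problems to online learning with Lipschitz losses, at a small additive cost per task. This gives adaptive and dynamic regret bounds.
- For 0–1 losses and $d\ge 2$, we determine the optimal long-run regret per task up to a constant factor.

## 2 Related Work

**Online Meta-Learning and Bilevel Optimization** Global guarantees are known under convexity assumptions [Denevi et al., 2019, Finn et al., 2019, Khodak et al., 2019]. Online bilevel methods typically assume a strongly convex inner problem and, for non-convex meta-objectives, bound a local regret [Tarzanagh et al., 2024, Jia et al., 2026]. Jia et al. [2026] name non-convex inner problems as an open direction.

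**Discontinuous Losses** Threshold functions cannot be learned online in the worst case. Positive results therefore assume that the discontinuities are smoothed or dispersed [Cohen-Addad and Kanade, 2017, Balcan et al., 2018, 2021]. We allow arbitrary data distributions, including point masses.

Two of our devices have precedents. Penalizing the inner suboptimality is the value-function method of bilevel programming [Ye and Zhu, 1995]. Shrinking $\lambda$ parallels the way that approximately incentive-compatible contracts are made robust [Dütting et al., 2021].

**Stability of ERM** The closest result to Theorem 1 is due to Caponnetto and Rakhlin [2006]. Under entropy and strong-approximation assumptions, they show that the risks of almost-minimizers agree at some rate faster than $n^{-1/2}$. Theorem 1 requires a smaller optimization tolerance. In return, it is non-asymptotic, allows any penalty, and is sharp for 0–1 losses.

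Its proof adapts two facts from Boolean analysis: the level-1 inequality, and the identity between influences and first-order coefficients of monotone functions [O'Donnell, 2014]. Our lower bounds combine bisection with the known coupon-collector example for ERM and proper learning [Auer and Ortner, 2007, Bousquet et al., 2020].

## 3 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $n\ge2$. Task $t$ consists of a feasible set $\Theta_t\subseteq\mathbb B$, a loss $\ell_t(\theta,z)\in[0,1]$, and a distribution $P_t$. The tasks are arbitrary but fixed in advance. We write $\mathcal L_t$ for the risk under $P_t$, and $\mathcal L_t^{tr},\mathcal L_t^{val}$ for the average losses on the training and validation samples. As usual, all suprema are assumed measurable.

**Assumption 1.** *The training and validation samples each consist of $n$ i.i.d. draws from $P_t$, and all samples are independent. The set $\Theta_t$ is nonempty, compact and independent of the samples. Each $\ell_t(\cdot,z)$ is lower semicontinuous.*

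**Assumption 2.** *There is $k\ge\ln(2n)$ such that, for every task and any $2n$ examples, the vectors $(\ell_t(\theta,z_i))_{i\le 2n}$, $\theta\in\Theta_t$, can be partitioned into at most $e^k$ sets of $\ell_\infty$-diameter at most $n^{-2}$.*

**Remark.** Compactness and semicontinuity only ensure that (1) has a solution. Assumption 2 holds in the following standard cases:

- 0–1 losses of VC dimension at most $v$, where $1\le v\le n$, with $k=v\ln(2en/v)$;
- losses of pseudo-dimension $v$, with $k=O(v\ln n)$;
- losses that are $L$-Lipschitz in $\theta$, with $k=d\ln(1+4Ln^2)+\ln(2n)$.

Throughout, we set
$$\varepsilon_n=\begin{cases}k/n,&\text{if all losses take values in }\{0,1\},\\ (k/n)^{3/4},&\text{otherwise.}\end{cases}$$

A meta-parameter is a pair $\mathbf x=(\phi,\lambda)\in\mathcal K=\mathbb B\times\mathcal I$, where $\mathcal I\subseteq[0,\bar\lambda]$ is a closed interval and $\bar\lambda\ge1$. The choice $\mathcal I=\{\lambda\}$ models a prescribed weight, and $\mathcal I=[0,\bar\lambda]$ models a learned one. Define
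$$J_t(\theta;\phi,\lambda)=\mathcal L_t^{tr}(\theta)+\frac\lambda2\|\theta-\phi\|_2^2,\qquad \mathrm{Sol}_t(\phi,\lambda)=\arg\min_{\theta\in\Theta_t}J_t(\theta;\phi,\lambda).$$

In round $t$, the learner commits to a center and a weight. It then receives $\Theta_t$, $\ell_t$ and the training sample, and deploys a solution $\theta_t$ of the corresponding inner problem. Finally, it receives the validation sample.

**Definition 1.** The meta-objective and the **regret** on an interval $I\subseteq[T]$ are
$$F_t(\mathbf x)=\mathbb E\Big[\inf_{\theta\in\mathrm{Sol}_t(\mathbf x)}\mathcal L_t(\theta)\Big],\qquad R(I)=\sum_{t\in I}\mathbb E[\mathcal L_t(\theta_t)]-\inf_{\mathbf x\in\mathcal K}\sum_{t\in I}F_t(\mathbf x).$$

Thus the comparator solves the exact inner problem, and its ties are broken in its favor. Below, $C$ and $O(\cdot)$ involve only universal constants.

## 4 Stability of Non-convex Inner Problems

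We first consider a single task and drop the index $t$. For any fixed penalty $r:\Theta\to[0,\infty)$, let
$$\mathcal M=\Big\{\theta\in\Theta:\ \mathcal L^{tr}(\theta)+r(\theta)\le\inf_\Theta(\mathcal L^{tr}+r)+\tfrac14n^{-3/2}\Big\}.$$
Let $\Delta$ be the oscillation of the generalization gap over this set:
$$\Delta=\sup_{\mathcal M}(\mathcal L^{val}-\mathcal L^{tr})-\inf_{\mathcal M}(\mathcal L^{val}-\mathcal L^{tr}).$$

**Theorem 1.** *Let the two samples consist of independent draws from any distribution, and let Assumption 2 hold. For every penalty $r$,*
$$\mathbb E[\Delta]\le C\varepsilon_n .$$

**Remark.** Uniform convergence gives only $O(\sqrt{k/n})$. Each generalization gap can indeed be that large, but the gaps of competing minimizers nearly coincide.

The case $r=0$ is of independent interest.

**Corollary 1.** *For a 0–1 loss class of VC dimension at most $v\le n$ and any distribution, the set $\mathrm{ERM}$ of training-error minimizers satisfies*
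$$\mathbb E\Big[\sup_{\mathrm{ERM}}\mathcal L-\inf_{\mathrm{ERM}}\mathcal L\Big]=O\Big(\frac vn\ln\frac{en}v\Big).$$
*For all $1\le v\le n$, this order is attained by some class and distribution.*

This is the classical rate of ERM in the realizable case. Here it holds with arbitrary label noise.

## 5 Online Meta-Learning with Adaptive and Dynamic Regret

Our method makes two changes to the usual scheme. First, it solves the inner problem with the weight $(1-\eta)\lambda$, where
$$\eta=\frac1{12\bar\lambda n^{3/2}}.$$
Second, it updates the meta-parameter with a surrogate loss. For $\mathbf x=(\phi,\lambda)$, define
$$s_t(\theta;\mathbf x)=J_t(\theta;\phi,(1-\eta)\lambda)-\min_{\theta'\in\Theta_t}J_t(\theta';\phi,(1-\eta)\lambda),$$
$$g_t(\mathbf x)=\sup_{\theta\in\Theta_t}\Big\{\mathcal L_t^{val}(\theta)-\frac{s_t(\theta;\mathbf x)}\eta\Big\}. \tag{2}$$

---

**Algorithm 1** Shrink and Penalize

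1. **Input:** an online learner $\mathcal A$ for Lipschitz losses on $\mathcal K$
2. **for** $t=1$ **to** $T$ **do**
3. &emsp; Obtain $\mathbf x_t=(\phi_t,\lambda_t)$ from $\mathcal A$
4. &emsp; Receive $\Theta_t$, $\ell_t$ and the training sample
5. &emsp; Deploy any $\theta_t\in\mathrm{Sol}_t(\phi_t,(1-\eta)\lambda_t)$
6. &emsp; Receive the validation sample, and send $g_t$ in (2) to $\mathcal A$
7. **end for**

---

We consider two choices of $\mathcal A$. The first runs the time-varying version of AdaNormalHedge [Luo and Schapire, 2015] on a finite net of $\mathcal K$, and samples one expert in each round. Its running time is exponential in $d$. The second is FTPL-A [Xu and Zhang, 2024]. It makes $O(\log T)$ calls per round to an exact oracle that minimizes a sum of surrogates plus a linear function.

**Theorem 2.** *Under Assumptions 1 and 2, for every interval $I$ of length $\tau$, Algorithm 1 satisfies*
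$$R(I)\le\Gamma\sqrt\tau+C\varepsilon_n\tau,$$
*where*
$$\Gamma=\begin{cases}C\sqrt{d\ln(\bar\lambda n)+\ln(eT)},&\text{with AdaNormalHedge},\\ C\bar\lambda^2(dn)^{3/2}\sqrt{\ln(eT)},&\text{with FTPL-A}.\end{cases}$$
*With Hedge on the same net, the bound for $I=[T]$ holds with $\Gamma=C\sqrt{d\ln(\bar\lambda n)}$.*

**Remark.** When $\mathcal I=[0,\bar\lambda]$, the deployed pair $(\phi_t,(1-\eta)\lambda_t)$ belongs to $\mathcal K$. The learner then uses the same family of adaptation rules as the comparator. If Step 5 is solved only to accuracy $\xi$, the bound increases by $\tau\xi/\eta$.

Let $V_T=\sum_{t=2}^T\sup_{\mathbf x\in\mathcal K}|F_t(\mathbf x)-F_{t-1}(\mathbf x)|$. This quantity measures the drift of the tasks and contains no sampling noise.

**Theorem 3.** *Under Assumptions 1 and 2, with AdaNormalHedge or FTPL-A and without knowledge of $V_T$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\Big(\mathbb E[\mathcal L_t(\theta_t)]-\inf_{\mathbf x\in\mathcal K}F_t(\mathbf x)\Big)=O\Big(\Gamma\sqrt T+(\Gamma T)^{2/3}V_T^{1/3}+\varepsilon_nT\Big).$$

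## 6 Lower Bounds

The next theorem shows that the shrinkage is necessary, and that both terms in Theorem 2 are needed.

**Theorem 4.** *Let $1\le v\le n$. In each case below, for every randomized learner of the stated kind, some sequence of tasks with 0–1 losses of VC dimension at most $v$ satisfies Assumption 1 and forces the stated regret.*

*(a) Let $\mathcal I=\{\lambda\}$ with $\lambda\ge8$. If the learner always deploys a weight of at least $\lambda$, then $R([T])\ge T/2$.*

*(b) Let $d\ge2$, and let $\mathcal I$ contain a positive number. Even if the learner may choose any $\theta_t\in\Theta_t$ after seeing the training sample,*
$$R([T])\ge\frac{T}{20}\cdot\frac vn\ln\frac{en}v .$$

*(c) Let $\mathcal I=\{\lambda\}$ with $\lambda\ge100$, and let $T\ge d$. If the learner always deploys a weight of at least $\lambda/2$, then $R([T])\ge\frac14\sqrt{dT}$.*

Combining Theorems 2 and 4 gives the minimax rates.

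**Corollary 2.** *Consider 0–1 losses of VC dimension at most $v\le n$, and let $d\ge2$.*

*If $\mathcal I=[0,\bar\lambda]$, the minimax regret divided by $T$ is $\Theta(\frac vn\ln\frac{en}v)$ for all sufficiently large $T$.*

*If $\mathcal I=\{\lambda\}$ with $\lambda\ge100$, $T\ge d$, and the learner may deploy weights in $[\lambda/2,\lambda]$, then the minimax regret is*
$$\Theta\Big(\sqrt{dT}+T\,\frac vn\ln\frac{en}v\Big),$$
*up to a factor $\sqrt{\ln(\lambda n)}$ in the first term only.*

## 7 Conclusion and Future Work

Discontinuity of the meta-objective does not prevent online meta-learning. Once the proximal weight can be lowered, its cost for 0–1 losses is of order $\frac vn\ln\frac{en}v$ per task, and no learner with feasible outputs can avoid this cost when $d\ge2$.

Several questions remain. For real-valued losses, our bounds leave a gap between $k/n$ and $(k/n)^{3/4}$. The analysis also needs the same loss for training and validation, and it excludes constraints estimated from the training sample. Finally, we do not know whether the polynomial dependence on $n$ in the oracle-based bound is necessary.

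## A Theoretical Analysis

### A.1 A Lemma on Exact Ties

**Lemma 1.** *Let $\mathcal E$ be a nonempty family of at most $e^k$ subsets of $[2n]$, where $k\ge\ln(2n)$, and let $\rho:\mathcal E\to\mathbb R$. For a uniformly random $n$-subset $S\subset[2n]$, put*
$$J_S(E)=|E\cap S|+\rho(E),\qquad G_S(E)=|E\setminus S|-|E\cap S|.$$
*Let $X$ be the difference between the largest and smallest values of $G_S$ over the minimizers of $J_S$. Then $\mathbb E[X]\le Ck$.*

*Proof.* Since $X\le2n$, we may assume $k\le n$. Let $x_i=1$ for $i\in S$ and $x_i=-1$ otherwise, and let $a(E)=|E|+2\rho(E)$. Then
$$2J_S(E)=a(E)+\langle\mathbf 1_E,x\rangle=a(E)-G_S(E).$$
Fix a total order on $\mathcal E$ along which $a$ is nondecreasing. Let $A=A(S)$ be the last minimizer in this order, and let $B=B(S)$ be the first. Then $X=a(A)-a(B)$. Put $D=A\triangle B$.

We will bound $X$ by a weighted size of $D$, and bound the expectation of that size by exchanging sample points.

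**Step 1: concentration.** We can generate $S$ by choosing a uniform perfect matching of $[2n]$ and then one element of each pair. Given the matching, $\langle u,x\rangle$ is a sum of independent terms $\pm(u_i-u_j)$. Hence
$$\mathbb E\,e^{\langle u,x\rangle}\le e^{\|u\|_2^2}\qquad\text{for all }u\in\mathbb R^{2n}. \tag{3}$$

Fix one of the two rules $Y\in\{A,B\}$. Call $E$ *heavy* for $Y$ if $\Pr(Y=E)\ge e^{-2k}$, and in that case put $c=c^{Y,E}=\mathbb E[x\mid Y=E]$. Jensen's inequality and (3) give $\Pr(Y=E)\,e^{\langle u,c\rangle}\le e^{\|u\|_2^2}$. Taking $u=c/2$ proves the last of the following properties; the first two are immediate:
$$\sum_ic_i=0,\qquad\|c\|_\infty\le1,\qquad\|c\|_2^2\le8k. \tag{4}$$

Now fix $E\in\mathcal E$ and $w\in[0,1]^{2n}$. Let $\sigma_i=-1$ on $E$ and $\sigma_i=1$ elsewhere, so that $\sigma_ix_i=1$ exactly when $i\in E\triangle S$. Apply (3) with $u_i=-w_i\sigma_i/2$, and use $\|w\|_2^2\le\|w\|_1$. With probability at least $1-e^{-4k}$, we get $-\sum_iw_i\sigma_ix_i\le\frac12\|w\|_1+8k$. Equivalently,
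$$\sum_iw_i\le4\sum_{i\in E\triangle S}w_i+16k. \tag{5}$$

**Step 2: weights.** For $E\in\mathcal E$, define
$$m=m(E)=\min\{|E|,|E^c|\},\qquad b=b(E)=\sqrt{\frac{k}{m+k}},$$
$$W(E)=\begin{cases}E,&|E|<n/2,\\E^c,&|E|>3n/2,\\ [2n],&\text{otherwise.}\end{cases}$$
Then $|W(E)|\le4m$, $mb^2\le k$, and $\sqrt{k/(2n)}\le b\le1$. For $E$ heavy for $Y$, put
$$w_i^{Y,E}=|c_i|\,\mathbf 1[|c_i|>b]+b\,\mathbf 1[i\in W(E)]+\frac k{nb}.$$
These weights lie in $[0,4]$. By (4) and Cauchy–Schwarz,
$$\sum_iw_i^{Y,E}(|c_i|+b)\le2\|c\|_2^2+\big(2b\sqrt m\,\|c\|_2+4mb^2\big)+\frac k{nb}\big(\sqrt{2n}\,\|c\|_2+2nb\big)\le34k. \tag{6}$$

Let $\mathcal G$ be the event that $A$ and $B$ take heavy values, and that (5) holds in all of the following cases:

- $E\in\mathcal E$ and $w\in\{\mathbf 1_E,\mathbf 1_{E^c}\}$;
- $Y\in\{A,B\}$, $E$ is heavy for $Y$, $E'\in\mathcal E$, and $w_i=\frac14w_i^{Y,E}\,\mathbf 1[i\in E\triangle E']$.

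There are at most $4e^{2k}$ such cases. Thus $\Pr(\mathcal G^c)\le2e^{-k}+4e^{-2k}\le2/n$, and $\mathbb E[X\mathbf 1_{\mathcal G^c}]\le4$.

**Step 3: exchanging two points.** Fix $Y$, a heavy $E$, and indices $i\notin E$, $j\in E$. The map $S\mapsto S'=(S\setminus\{i\})\cup\{j\}$ is a bijection from $\{i\in S,\ j\notin S\}$ onto $\{i\notin S,\ j\in S\}$. It raises the objective of $E$ by one, and that of every other set by at most one. This has two consequences.

First, if $E$ minimizes $J_{S'}$, then $E$ minimizes $J_S$, and every minimizer of $J_S$ also minimizes $J_{S'}$. So $Y(S')=E$ implies $Y(S)=E$.

Second, suppose $Y(S)=E$ and that $i$ or $j$ belongs to $D(S)$. Then the objective of the other member of $\{A(S),B(S)\}$ does not increase. So $Y(S')\ne E$.

For these indices, the condition $i\in S$, $j\notin S$ is the same as $i,j\in E\triangle S$. We conclude that
$$\begin{aligned}&\Pr\big(i,j\in E\triangle S,\ \{i,j\}\cap D\ne\emptyset\ \big|\ Y=E\big)\\&\qquad\le\Pr(i\in S,\,j\notin S\mid Y=E)-\Pr(i\notin S,\,j\in S\mid Y=E)=\frac{c_i-c_j}2.\end{aligned} \tag{7}$$

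We claim that every index $i\in[2n]$ satisfies
$$\Pr\big(\mathcal G,\ i\in D\cap(E\triangle S)\ \big|\ Y=E\big)\le12(|c_i|+b). \tag{8}$$
If $m<32k$, the right side exceeds one. Otherwise, let $H\in\{E,E^c\}$ be the set that does not contain $i$. On $\mathcal G$, (5) gives
$$|H\cap(E\triangle S)|\ge\frac{|H|-16k}4\ge\frac{|H|}8 .$$
Sum (7) over the pairs formed by $i$ and an element of $H$. The probability in (8) is then at most
$$\frac8{|H|}\cdot\frac12\Big(|H|\,|c_i|+\sqrt{|H|}\,\|c\|_2\Big)\le4|c_i|+4\sqrt{8k/m}\le12(|c_i|+b),$$
which proves the claim.

On $\mathcal G$, define $Z_Y=\sum_{i\in D}w_i^{Y,E}$, where $E$ is the realized value of $Y$. By (5),
$$Z_Y\le4\sum_{i\in D\cap(E\triangle S)}w_i^{Y,E}+64k.$$
Taking expectations and using (8) and (6), we obtain
$$\mathbb E[Z_Y\mathbf 1_{\mathcal G}]\le Ck\qquad\text{for }Y\in\{A,B\}. \tag{9}$$

**Step 4: bounding $X$ by the weights.** Fix an outcome in $\mathcal G$, and let $c$ be the conditional mean vector of the rule $A$ at its realized value. Any sample $\tilde S$ on which this rule selects the same set $A$ satisfies $J_{\tilde S}(A)\le J_{\tilde S}(B)$. In terms of its sign vector $\tilde x$, this reads $a(A)-a(B)\le\langle\mathbf 1_B-\mathbf 1_A,\tilde x\rangle$. Averaging over these samples gives
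$$X\le\langle\mathbf 1_B-\mathbf 1_A,c\rangle\le\sum_{i\in D}|c_i|. \tag{10}$$
Since the entries of $c$ sum to zero, (4) gives $|\langle\mathbf 1_E,c\rangle|\le\sqrt{8k\,m(E)}$ for every $E$. Therefore we also have
$$X\le6\sqrt{km^*},\qquad m^*=\max\{m(A),m(B)\}. \tag{11}$$
We distinguish three cases.

*Case 1: $|D|\ge n$.* Choose $Y$ with $m(Y)=m^*$. The last term of the weights gives $Z_Y\ge k/b(Y)\ge\sqrt{km^*}$. By (11), $X\le6Z_Y$.

*Case 2: $|D|<n$ and $m(B)>2m(A)$.* We first show that $|D\cap W(B)|\ge m(B)/2$.

- If $W(B)=[2n]$, this follows from $|D|\ge m(B)-m(A)$.
- If $|B|<n/2$, then $|A|<3n/2$ and $m(A)<n/4$. Hence $|A|=m(A)$, and $|B\setminus A|\ge m(B)/2$.
- If $|B|>3n/2$, apply the previous argument to the complements.

It follows that $Z_B\ge b(B)m(B)/2$. Moreover, $\sqrt{km(B)}\le b(B)(m(B)+k)\le b(B)m(B)+k$. By (11), $X\le12Z_B+6k$.

*Case 3: $|D|<n$ and $m(B)\le2m(A)$.* Here $b(A)\le\sqrt2\,b(B)$. Also $D\subseteq W(A)\cup W(B)$. Indeed, this inclusion can fail only if one of $|A|,|B|$ is below $n/2$ and the other is above $3n/2$, which would give $|D|>n$. By (10),
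$$X\le\sum_{i\in D}\Big(|c_i|\,\mathbf 1[|c_i|>b(A)]+b(A)\Big)\le Z_A+\sqrt2\,Z_B.$$

In all cases, $X\le12(Z_A+Z_B)+6k$ on $\mathcal G$. The lemma follows from (9). ∎

### A.2 Proof of Theorem 1

**0–1 losses.** Randomly permute the $2n$ examples and condition on the resulting list. The training indices then form a uniform $n$-subset $S\subset[2n]$. Let $\mathcal E$ be the family of error sets $\{i:\ell(\theta,z_i)=1\}$. By Assumption 2, $|\mathcal E|\le e^k$. Define
$$\rho(E)=n\inf\{r(\theta):\theta\text{ has error set }E\},\qquad J^*=\min_{E\in\mathcal E}\big(|E\cap S|+\rho(E)\big).$$
If $\theta\in\mathcal M$ has error set $E$, then $|E\cap S|+\rho(E)\in[J^*,J^*+1/4]$. Also, $n(\mathcal L^{val}-\mathcal L^{tr})(\theta)=G_S(E)$.

For $u\in\{0,1/2\}$, define the rounded penalty $\rho_u=\lfloor\rho+u\rfloor$. Because $|E\cap S|$ is an integer,
$$|E\cap S|+\rho_u(E)=\big\lfloor|E\cap S|+\rho(E)+u\big\rfloor .$$
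For at least one of the two values of $u$, the map $y\mapsto\lfloor y+u\rfloor$ is constant on $[J^*,J^*+1/4]$. For that value, the error sets of all members of $\mathcal M$ are exact minimizers under $\rho_u$.

Let $X_u$ be the variable of Lemma 1 for the penalty $\rho_u$. We have shown that $n\Delta\le X_0+X_{1/2}$. Hence $\mathbb E[\Delta]\le Ck/n$.

**General losses.** By symmetry, we may condition on pairs $(z_i^+,z_i^-)_{i\le n}$ and use independent uniform signs $\epsilon_i$ to place $z_i^{\epsilon_i}$ in the training sample. Put $y_i(\theta)=\ell(\theta,z_i^-)-\ell(\theta,z_i^+)\in[-1,1]$. Then
$$n(\mathcal L^{val}-\mathcal L^{tr})(\theta)=\langle y(\theta),\epsilon\rangle,\qquad 2n(\mathcal L^{tr}+r)(\theta)=a(\theta)-\langle y(\theta),\epsilon\rangle,$$
where $a$ does not depend on $\epsilon$.

Partition $\Theta$ according to Assumption 2. Give each part the vector $y$ of one of its members, and the infimum of $a$ over the part. This changes every inner product with $\epsilon$ by at most $2/n$.

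Let $\Psi(\epsilon)$ be the maximum of $\langle y,\epsilon\rangle-a$ over the parts. Every part that meets $\mathcal M$ attains this maximum up to
$$\tfrac12n^{-1/2}+4/n\le\gamma:=4n^{-1/2}.$$
Thus there are two $\gamma$-maximizing parts, with vectors $y^+$ and $y^-$ depending on $\epsilon$, such that
$$n\Delta\le\langle y^+-y^-,\epsilon\rangle+4/n .$$

Let $\epsilon^{(i)}$ be $\epsilon$ with its $i$-th sign flipped. Evaluating either part at $\epsilon^{(i)}$ shows that
$$\epsilon_iy_i^\pm\ge\psi_i:=\tfrac12\big(\Psi(\epsilon)-\Psi(\epsilon^{(i)})-\gamma\big).$$
Consequently,
$$|y_i^+-y_i^-|\le\epsilon_iy_i^++\epsilon_iy_i^--2\psi_i .$$
By symmetry, $\mathbb E[\psi_i]=-\gamma/2$. The maximal inequality for $e^k$ sub-Gaussian variables gives $\mathbb E\langle y^\pm,\epsilon\rangle\le\sqrt{2kn}$. Hence
$$\mathbb E\|y^+-y^-\|_1\le2\sqrt{2kn}+n\gamma\le7\sqrt{kn}.$$

For any fixed vector $u$ and any $s>0$, we have $\mathbb E\exp(s\langle u,\epsilon\rangle-s^2\|u\|_2^2/2)\le1$. The difference $y^+-y^-$ takes at most $e^{2k}$ values, and $\|y^+-y^-\|_2^2\le2\|y^+-y^-\|_1$. By Jensen's inequality,
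$$\mathbb E\langle y^+-y^-,\epsilon\rangle\le\frac{2k}s+\frac s2\,\mathbb E\|y^+-y^-\|_2^2\le\frac{2k}s+7s\sqrt{kn}.$$
Choosing $s=(k/n)^{1/4}$ gives $\mathbb E[\Delta]\le C(k/n)^{3/4}$. ∎

**Proof of Corollary 1.** All members of $\mathrm{ERM}$ have the same training error, and they belong to $\mathcal M$ for $r=0$. Given the training sample, Jensen's inequality bounds $\sup_{\mathrm{ERM}}\mathcal L-\inf_{\mathrm{ERM}}\mathcal L$ by the conditional expectation of $\Delta$. Theorem 1 and Sauer's lemma give the upper bound. Tightness is shown in Appendix A.5. ∎

### A.3 Proof of Theorem 2

We first compare the surrogate with the true losses.

**Lemma 2.** *Let $\Lambda=2\bar\lambda/\eta=24\bar\lambda^2n^{3/2}$. Under Assumptions 1 and 2, the following statements hold.*

*(i) The function $g_t$ takes values in $[0,1]$, and*
$$|g_t(\phi,\lambda)-g_t(\phi',\lambda')|\le\Lambda\big(\|\phi-\phi'\|_2+|\lambda-\lambda'|/\bar\lambda\big).$$

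*(ii) $\mathbb E[\mathcal L_t(\theta_t)]\le\mathbb E[g_t(\mathbf x_t)]$.*

*(iii) $\mathbb E[g_t(\mathbf x)]\le F_t(\mathbf x)+C\varepsilon_n$ for every fixed $\mathbf x\in\mathcal K$.*

*Proof.* Write $Q(\theta)=\frac12\|\theta-\phi\|_2^2\in[0,2]$.

(i) The range follows because $s_t$ is nonnegative and vanishes at a minimizer. Next,
$$s_t(\theta;\mathbf x)=\max_{\theta'\in\Theta_t}\Big\{\mathcal L_t^{tr}(\theta)-\mathcal L_t^{tr}(\theta')+(1-\eta)\lambda\big(Q(\theta)-Q(\theta')\big)\Big\}.$$
The difference $Q(\theta)-Q(\theta')$ lies in $[-2,2]$, and its gradient in $\phi$ is $\theta'-\theta$, which has norm at most 2. Suprema preserve Lipschitz constants, which proves (i).

(ii) Since $s_t(\theta_t;\mathbf x_t)=0$, we have $\mathcal L_t^{val}(\theta_t)\le g_t(\mathbf x_t)$. Moreover, $\theta_t$ is independent of the validation sample.

(iii) Let $\mathcal M$ and $\Delta$ be as in Section 4, with penalty $r=\lambda Q$. Fix $\theta^*\in\mathrm{Sol}_t(\mathbf x)$ and $\theta\in\Theta_t$, and put $s=s_t(\theta;\mathbf x)$. We claim that
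$$\mathcal L_t^{val}(\theta)-s/\eta\le\mathcal L_t^{val}(\theta^*)+\Delta. \tag{12}$$
If $s\ge\eta$, the left side is nonpositive. Suppose that $s<\eta$. By the definitions of $s$ and $\theta^*$,
$$\mathcal L_t^{tr}(\theta)+(1-\eta)\lambda Q(\theta)\le\mathcal L_t^{tr}(\theta^*)+(1-\eta)\lambda Q(\theta^*)+s, \tag{13}$$
$$\mathcal L_t^{tr}(\theta^*)+\lambda Q(\theta^*)\le\mathcal L_t^{tr}(\theta)+\lambda Q(\theta). \tag{14}$$
Adding $(1-\eta)$ times (14) to (13) cancels the penalty and leaves
$$\mathcal L_t^{tr}(\theta)-s/\eta\le\mathcal L_t^{tr}(\theta^*). \tag{15}$$
Furthermore, (13) shows that $\theta$ minimizes $J_t(\cdot;\phi,\lambda)$ up to
$$s+2\eta\lambda\le3\eta\bar\lambda=\tfrac14n^{-3/2}.$$
So both $\theta$ and $\theta^*$ lie in $\mathcal M$, and their generalization gaps differ by at most $\Delta$. Together with (15), this proves (12).

Thus $g_t(\mathbf x)\le\mathcal L_t^{val}(\theta^*)+\Delta$. Take the expectation over the validation sample, then the infimum over $\theta^*$, and then the expectation over the training sample. Theorem 1 gives (iii). ∎

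By Lemma 2, for every fixed $\mathbf x\in\mathcal K$,
$$\sum_{t\in I}\big(\mathbb E[\mathcal L_t(\theta_t)]-F_t(\mathbf x)\big)\le\mathbb E\sum_{t\in I}\big(g_t(\mathbf x_t)-g_t(\mathbf x)\big)+C\varepsilon_n\tau. \tag{16}$$
Given all the samples, $g_1,\dots,g_T$ is a fixed sequence that does not depend on the randomness of $\mathcal A$. We can therefore apply the following known bounds.

**Lemma 3.** *Fix a sequence of losses and an interval $I\subseteq[T]$ of length $\tau$.*

*(i) [Luo and Schapire, 2015] For $N$ experts with losses in $[0,1]$, the time-varying version of AdaNormalHedge has expected regret $O(\sqrt{\tau\ln(eNT)})$ on $I$.*

*(ii) [Cesa-Bianchi and Lugosi, 2006] In the same setting, Hedge has expected regret $O(\sqrt{T\ln N})$ on $[T]$.*

*(iii) [Xu and Zhang, 2024, Theorem 3 and Eq. (45)] On a subset of $\mathbb R^p$ of $\ell_\infty$-diameter at most 2, with losses that are 1-Lipschitz in the $\ell_1$-norm, FTPL-A with an exact oracle has expected regret $O(p^{3/2}\sqrt{\tau\ln(eT)})$ on $I$.*

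For the expert algorithms, take the product of $1/(\Lambda n)$-nets for $\phi$ and for $\lambda/\bar\lambda$. It has $N\le(1+2\Lambda n)^{d+1}$ points, so $\ln N=O(d\ln(\bar\lambda n))$. Moving $\mathbf x$ to the net changes each $g_t$ by at most $2/n=O(\varepsilon_n)$.

For FTPL-A, apply Lemma 3(iii) to $g_t/\Lambda$ in the coordinates $(\phi,\lambda/\bar\lambda)$, with $p=d+1$.

Substituting these bounds into (16) and optimizing over $\mathbf x$ proves the theorem. ∎

### A.4 Proof of Theorem 3

We use the blocking argument of Besbes et al. [2015] and Zhang et al. [2018]. Split $[T]$ into at most $2T/\tau$ intervals of length at most $\tau$. On an interval $I$ whose internal variation is $V_I$, any two of the functions $F_t$ differ by at most $V_I$ everywhere. Hence
$$\inf_{\mathbf x}\sum_{t\in I}F_t(\mathbf x)\le\sum_{t\in I}\inf_{\mathbf x}F_t(\mathbf x)+2\tau V_I .$$
By Theorem 2, the dynamic regret is at most
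$$\frac{2\Gamma T}{\sqrt\tau}+2\tau V_T+C\varepsilon_nT .$$
We may assume $\Gamma\ge1$, and we have $V_T\le T$. Choose $\tau=\min\{T,\lceil(\Gamma T/V_T)^{2/3}\rceil\}$, or $\tau=T$ if $V_T=0$. ∎

### A.5 Proof of Theorem 4

In each part, the task sequence is drawn at random before the game starts. A lower bound on its expected regret implies the same bound for some fixed sequence.

**Part (a).** All points below lie on the first coordinate axis. Draw independent uniform signs $\sigma_t$, and set
$$c_1=0,\qquad c_{t+1}=c_t+\sigma_t4^{-t-1},\qquad u_t=c_t+\sigma_t4^{-t-2}.$$
The set $\Theta_t$ consists of the point $u_t$, with constant loss 1, and the point $u_t+\sigma_t\sqrt{2/\lambda}$, with constant loss 0. Both lie in $\mathbb B$ because $\lambda\ge8$.

Let $\phi^{(1)}$ be the first coordinate of $\phi$. Under a weight $\lambda'$, the objective of the second point minus that of the first is
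$$\frac{\lambda'}\lambda-1-\lambda'\sqrt{2/\lambda}\;\sigma_t(\phi^{(1)}-u_t).$$
If $\lambda'\ge\lambda$, the learner can have zero loss only when $\sigma_t(\phi_t^{(1)}-c_t)>0$. This event has probability at most $1/2$, since $\sigma_t$ is independent of $\phi_t$ and $c_t$.

On the other hand, $\phi^*=c_{T+1}$ satisfies $\sigma_t(\phi^*-c_t)\ge\frac23\,4^{-t-1}>4^{-t-2}$ for every $t$. With weight $\lambda$, it therefore has zero loss in all rounds. The expected regret is at least $T/2$.

**Part (b).** Put
$$q=n/v\ge1,\qquad M=\lceil4q/\ln(eq)\rceil .$$
Since $q\ge\ln(eq)$, we have $4\le M\le5q/\ln(eq)$.

The examples are the pairs $(i,j)\in[v]\times[M+1]$, and we call $i$ the group of the example. A hypothesis $h\in[M+1]^v$ has loss $\mathbf 1[h_i=j]$ on $(i,j)$. No hypothesis errs on two examples of the same group, so the VC dimension is at most $v$.

Draw independent uniform hypotheses $h^1,\dots,h^T$. Let $P_t$ be uniform on the $vM$ examples on which $h^t$ has zero loss.

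*The comparator.* Assign distinct unit vectors $u_h$ in a fixed plane to the hypotheses. Choose $\alpha\in(0,1/3]$ such that $\alpha/(1-\alpha)<\frac12\min_{h\ne h'}\|u_h-u_{h'}\|_2$. Set $c_1=0$ and $c_{t+1}=c_t+\alpha^tu_{h^t}$. In task $t$, the hypothesis $h$ is represented by the point $c_t+u_h/2\in\mathbb B$, and $\Theta_t$ is the set of these points.

For $\phi^*=c_{T+1}$, we have
$$\phi^*-c_t=\alpha^t(u_{h^t}+e_t),\qquad\|e_t\|_2\le\frac\alpha{1-\alpha}.$$
So $h^t$ uniquely maximizes $\langle u_h,\phi^*-c_t\rangle$, and its point is the unique point of $\Theta_t$ nearest to $\phi^*$. It also has zero training loss. For every positive weight, it is therefore the unique inner solution, and its risk is zero.

*The learner.* The set $\Theta_t$ depends only on earlier tasks, so it reveals nothing about $h^t$. Let $N_i$ be the number of support points of $P_t$ in group $i$ that are absent from the training sample. Each support point is absent with probability
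$$p=\Big(1-\frac1{vM}\Big)^n\ge e^{-2q/M}\ge(eq)^{-1/2}.$$
Since $\ln(eq)\le2\sqrt q$, we get $\mathbb E[N_i]=Mp\ge2/\sqrt e>1$. Two given support points are both absent with probability at most $p^2$, so $\mathbb E[N_i^2]\le Mp+(Mp)^2$. The second-moment inequality gives
$$\Pr(N_i\ge1)\ge\frac{Mp}{1+Mp}\ge\frac12. \tag{17}$$

Given the training sample and the past, $h_i^t$ is uniform on the $N_i+1$ unseen examples of group $i$. By (17), the learner's hypothesis differs from $h^t$ in coordinate $i$ with probability at least $1/4$. Each such coordinate adds $1/(vM)$ to its risk. Hence
$$\mathbb E[\mathcal L_t(\theta_t)]\ge\frac1{4M}\ge\frac{\ln(eq)}{20q},$$
which proves (b).

The same example shows that Corollary 1 is tight. The best ERM has risk zero. Another ERM selects an unseen support point in every group that has one, and by (17) its expected risk is at least $1/(2M)$.

**Part (c).** By a volume argument, $\mathbb B$ contains $2^d$ points with pairwise distances at least $1/2$. Label them $p_y$ for $y\in\{0,1\}^d$. Split the rounds into $d$ blocks, each of length at least $\lfloor T/d\rfloor$, and draw independent uniform bits $\xi_t$.

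Let $\Theta_t=\mathbb B$, and let the loss be independent of the example. In a round $t$ of block $j$, the point $p_y$ has loss $y_j\oplus\xi_t$, and all other points have loss 1.

Suppose the learner deploys the center $\phi_t$ and a weight of at least 50. The point $\phi_t$ itself has objective at most 1, so any inner solution lies within distance $1/5$ of $\phi_t$. At most one $p_y$ is that close. The learner's expected loss is therefore at least $1/2$ in each round.

The comparator $(p_y,\lambda)$ has loss at most $y_j\oplus\xi_t$. Choose each $y_j$ optimally for its block. By Khintchine's inequality, the expected regret is at least
$$\frac d2\sqrt{\frac{\lfloor T/d\rfloor}2}\ge\frac14\sqrt{dT}. \qquad ∎$$
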